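# A SHORT PROOF THAT BACKPROPAGATION WEIGHTS DIVERGE, WITH REMARKS ON LOCAL MINIMA

Claude

*Autonomous unpublished manuscript*

ABSTRACT

This note revisits Sontag's results on backpropagation for a single neuron. We derive the divergence of the weights on separable data from one differential inequality, and the full local minima structure of his hyperbolic tangent example from the concavity of one function.

## 1 Introduction

For a net without hidden units, backpropagation is gradient descent on a sum of squared errors, each involving one sigmoid. Sontag [So88] pointed out two difficulties that arise even then. One weight and two examples can produce two local minima, and separable data admit no bounded trajectories. Further examples of local minima were later given in [SS89], with binary inputs, and in [AHW96], where their number is exponential in the dimension.

The divergence result is the only formally stated result of [So88], and we take it as the main theorem. Its proof there begins by showing that the error has no critical points. It then takes a minimizing sequence along a bounded trajectory, extracts a limit, starts a second trajectory at that limit, and compares the two by continuous dependence on initial conditions. A discrete analogue, [SHNGS18, Lemma 1], begins in the same way and passes the remaining work to a general theorem (emphasis added):

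> "But gradient descent on a smooth loss with an appropriate stepsize is *always guaranteed to converge to a critical point*..."

The simplest earlier argument that we know, and the closest to ours, is [NSS19, Lemma 1], for stochastic gradient descent on strictly separable data. It follows the component of the weights along a separating vector, an idea from the perceptron convergence proof [No62]. Either this component tends to infinity or its increments tend to zero, and the second case is settled by examining where the slope of the loss can be small. In continuous time that case takes a further step, since an integrable function need not tend to zero.

Our proof uses the same component but needs no division into cases, no convergent series or subsequence, and no descent property of the error. On a bounded trajectory, a single example would already make the component grow linearly. This way of forcing an exit from a compact set is familiar from Chetaev's instability theorem (see [Kh02, Theorem 4.3]). We therefore claim a simplification and not a new method. The saving is considerable relative to [So88] and modest relative to [NSS19].

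We also prove the other assertions of [So88], in their original order. The location of the two minima was stated there without proof. For $\tanh$ we obtain their existence, location and exact number together. For an arbitrary sigmoid, Sontag's existence argument is already a few lines long, and we reproduce it without claiming to shorten it. Finally, the logarithmic growth that he derived heuristically for one weight is proved for all strictly separable data. None of our proofs relies on a cited result.

## 2 The error function and its minima

Let $\theta:\mathbb R\to(-1,1)$ be smooth, odd and strictly increasing, with limits $\pm1$ at $\pm\infty$. There are $n$ examples in $\mathbb R^m$, with targets $\pm1$. Because $\theta$ is odd, we may multiply each example by its target and take all targets to be $1$. Let $A$ be the matrix with the resulting rows $A_1,\dots,A_n$. The error of a weight vector $x\in\mathbb R^m$ is

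$$E(x)=\sum_{i=1}^n\bigl(1-\theta(A_ix)\bigr)^2 .$$

In this section $n=2$ and $m=1$. Then $E$ extends continuously to $[-\infty,+\infty]$, and local minima are understood on this interval. After rescaling $x$, a nonzero $A$ has one of the forms

1. $(0,1)^T$,
2. $(1,a)^T$ with $a\ge0$,
3. $(1,-a)^T$ with $a>0$.

In the first two cases $E$ is strictly decreasing, so its only local minimum is $+\infty$. In the third,

$$E(x)=(1-\theta(x))^2+(1+\theta(ax))^2,\qquad E(0)=2,\qquad E(\pm\infty)=4 .$$

In particular, every global minimum is finite.

**Proposition 1.** *Let $A=(1,-a)^T$.*

*(a) If $\theta=\tanh$ and $a>2$, then $E$ has exactly two local minima: a finite one, which is global, and $+\infty$, which is not. There is exactly one local maximum between them.*

*(b) For any $\theta$ and all large $a$, the function $E$ has a finite global maximum, a finite global minimum to the left of $1$, and a nonglobal local minimum in $(1,+\infty]$.*

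**Proof.** (a) Put $r=e^{2x}$. Then $E=4(1+r)^{-2}+4(1+r^{-a})^{-2}$, and

$$\frac18\,\frac{dE}{dr}=\frac{a}{\bigl(r^{(a+1)/3}+r^{(1-2a)/3}\bigr)^3}-\frac1{(1+r)^3}.$$

This has the sign of

$$F(r)=a^{1/3}(1+r)-r^{(a+1)/3}-r^{(1-2a)/3}.$$

Since $(a+1)/3>1$ and $(1-2a)/3<0$, the function $F$ is strictly concave and tends to $-\infty$ at both ends of $(0,\infty)$. Also $F(1)>0$. So $E$ strictly decreases, then increases, then decreases.

(b) Following [So88], we evaluate $E$ at $1$. Put $p=1-\theta(1)$ and $q=1-\theta(a)$, and let $a$ be large enough that $4q\le p^2$. Then

$$E(1)=p^2+(2-q)^2>4=E(\pm\infty).$$

Hence the maximum of $E$ is attained at a finite point. Its minimum over $[1,+\infty]$ is not attained at $1$, and so is a local minimum of $E$. On that interval $E\ge(2-q)^2>4-p^2>E(0)$, so all global minima lie to the left of $1$. ∎

Some restriction is needed in order to place a minimum at $+\infty$. For $\tanh$ and $0<a\le2$, we have $F(r)>0$ for large $r$, so $+\infty$ is not a local minimum. For $\theta=(2/\pi)\arctan$ it is not one for any $a>0$, because $1-\theta(x)\sim2/(\pi x)$ gives $x\,(E(x)-4)\to-8/(\pi a)$. The statement to this effect in [So88] should thus be read for $\tanh$, the sigmoid used in its figures.

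## 3 Unbounded weights

Now let $n$ and $m$ be arbitrary. With learning rate $\alpha>0$, the gradient system $\dot x=-\alpha\nabla E(x)$ is

$$\dot x=\sum_{i=1}^n\varphi(A_ix)\,A_i^T,\qquad \varphi=2\alpha(1-\theta)\,\theta'. \qquad (*)$$

We consider solutions on $[0,\infty)$, since one that ceased to exist in finite time would be unbounded anyway.

We assume $\theta'>0$, so that $\varphi$ is continuous and positive. The proof in [So88] uses this tacitly, and it cannot be omitted: for $\theta(z)=\tanh(z^3)$ the origin is an equilibrium whatever the data.

The smallest example shows what to expect. For $\theta=\tanh$,

$$\varphi(z)=\frac{2\alpha e^{-z}}{\cosh^3z}. \qquad (**)$$

If $n=m=1$ and $A=1$, then $t=\int_{x(0)}^{x(t)}dz/\varphi(z)$, so $x(t)\to+\infty$. Since $1/\varphi(z)\sim e^{4z}/(16\alpha)$ as $z\to+\infty$, we get

$$x(t)=\tfrac14\log(64\alpha t)+o(1),$$

which is the form predicted in [So88].

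We now come to the main result. Write $\mathbf 1=(1,\dots,1)^T$, and read inequalities between vectors coordinatewise. Sontag assumes that the rows of $A$ are linearly independent and lie in a half space. Independence alone makes $A\nu=\mathbf 1$ solvable, so the following statement contains his. Its hypothesis is the weaker one that his proof uses.

**Theorem.** *If $A\nu\ge0$ and $A\nu\neq0$ for some $\nu\in\mathbb R^m$, then every solution of $(*)$ is unbounded.*

**Proof.** Renumber the rows and scale $\nu$ so that $A_1\nu=1$. Then

$$\frac{d}{dt}\,\nu^Tx=\sum_i\varphi(A_ix)\,A_i\nu\ \ge\ \varphi(A_1x).$$

If $x$ were bounded, the right side would stay above a positive constant, since $\varphi$ is continuous and positive. But then $\nu^Tx\to\infty$, a contradiction. ∎

The remainder of this section goes beyond the theorem. Suppose that the data are strictly separable, so that $A\nu\ge\mathbf 1$ for some $\nu$. This includes the case of independent rows. The same component then gives the limit and the order of growth.

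Logarithmic growth is known for the logistic loss and related ones [SHNGS18], [JT18]. Those results do not apply as stated to $(1-\tanh z)^2$, which is not convex and whose slope vanishes at both ends of the line. For the upper bound we borrow from [JT18] the idea of comparing with a multiple of $(\log t)\,\nu$.

**Proposition 2.** *If $A\nu\ge\mathbf 1$, every solution of $(*)$ satisfies $\|x(t)\|\to\infty$. If moreover $\theta=\tanh$, then $\|x(t)\|/\log t$ lies between two positive constants for large $t$.*

**Proof.** Let $R=\max_i\|A_i\|$ and $s(t)=\nu^T(x(t)-x(0))$. By $(*)$ we have $\|\dot x\|\le R\sum_i\varphi(A_ix)\le R\dot s$, and therefore

$$s(t)/\|\nu\|\ \le\ \|x(t)-x(0)\|\ \le\ R\,s(t).$$

By the Theorem and the right inequality, the increasing function $s$ is unbounded. The left inequality then gives $\|x(t)\|\to\infty$.

Let $\theta=\tanh$. From $(**)$ and $e^z/2\le\cosh z\le e^{|z|}$,

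$$2\alpha e^{-4|z|}\le\varphi(z)\le16\alpha e^{-4z}.$$

Since $|A_1x|\le R\|x(0)\|+R^2s$, there is a $c>0$ with $\dot s\ge\varphi(A_1x)\ge ce^{-4R^2s}$. Integration gives $e^{4R^2s(t)}\ge1+4R^2ct$, which yields the lower bound.

For the upper bound, fix $T\ge1$ and put $L=\frac14\log T$. Since $ye^{-4y}\le1/8$ for $y\ge0$, we have $(z-L)\varphi(z)\le2\alpha/T$ for every $z$. Using $A_i\nu\ge1$, we obtain

$$\frac d{dt}\|x-L\nu\|^2=2\sum_i(A_ix-LA_i\nu)\,\varphi(A_ix)\le\frac{4n\alpha}{T}.$$

Integrating over $[0,T]$ gives $\|x(T)-L\nu\|^2\le\|x(0)-L\nu\|^2+4n\alpha$. Hence

$$\|x(T)\|\le\tfrac12\|\nu\|\log T+\|x(0)\|+2\sqrt{n\alpha}.\qquad ∎$$

## 4 Conclusions

Divergence on separable data needs only that each example be added to the weights at a continuous, positive rate. That the system also decreases an error plays no part. For $\tanh$, the two minima of Sontag's example come from the two sign changes of a concave function. Our arguments leave the following questions:

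- For which other sigmoids are there exactly two local minima when $a$ is large?
- Under the hypotheses of Proposition 2, with $\theta=\tanh$, does $x(t)/\log t$ converge from every initial point?

## 5 References

[AHW96] Auer, P., M. Herbster, and M.K. Warmuth, "Exponentially many local minima for single neurons," in *Advances in Neural Information Processing Systems 8*, MIT Press, 1996, pp. 316-322.

[JT18] Ji, Z., and M. Telgarsky, "Risk and parameter convergence of logistic regression," arXiv:1803.07300, 2018.

[Kh02] Khalil, H.K., *Nonlinear Systems, Third Edition*, Prentice Hall, 2002.

[No62] Novikoff, A.B.J., "On convergence proofs on perceptrons," in *Proc. Symposium on the Mathematical Theory of Automata*, 1962, pp. 615-622.

[NSS19] Nacson, M.S., N. Srebro, and D. Soudry, "Stochastic gradient descent on separable data: exact convergence with a fixed learning rate," in *Proc. AISTATS*, 2019; arXiv:1806.01796.

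[SHNGS18] Soudry, D., E. Hoffer, M.S. Nacson, S. Gunasekar, and N. Srebro, "The implicit bias of gradient descent on separable data," *J. Machine Learning Research* **19**(2018); arXiv:1710.10345.

[So88] Sontag, E.D., "Some remarks on the backpropagation algorithm for neural net learning," Report SYCON-88-02, Rutgers Center for Systems and Control, 1988.

[SS89] Sontag, E.D., and H.J. Sussmann, "Backpropagation can give rise to spurious local minima even for networks without hidden layers," *Complex Systems* **3**(1989): 91-106.
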